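# The Second-Order Coding Rate of the MIMO Quasi-Static Rayleigh Fading Channel with a Finite Constellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-input multiple-output (MIMO) quasi-static Rayleigh fading channel with receiver channel knowledge is studied for codewords that use a fixed finite constellation and obey a power constraint. The antenna numbers $K$ and $N$ grow proportionally, and the block-length $n$ grows at least as fast. We assume that the asymptotically optimal input law uses every constellation point and that the signal-to-noise ratio (SNR) is not a phase transition point. We then determine the largest code size, over all codes, up to a factor $e^{o(n)}$. For $n$ proportional to $K$, this gives the optimal error probability at every second-order coding rate in terms of one scalar Gaussian channel. The limit is a Gaussian distribution function whose center is displaced by two terms. One is a finite-size correction to the replica formula. The other solves a water-filling problem for the composition of the transmitted vectors. It is positive for square QAM with at least 16 points at high SNR, and it is lost by codes whose compositions fluctuate like those of independent symbols.

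## I. Introduction

The loss of rate caused by a finite block-length is described by the second-order theory of Strassen [1], Hayashi [2], and Polyanskiy, Poor and Verdú [3]. For a fixed number of antennas, quasi-static and block-fading MIMO channels were treated in [4] and [5]. Hoydis, Couillet and Piantanida [6] let $K$, $N$ and $n$ grow together. They placed the optimal error probability at a second-order rate $r\le0$ between two different Gaussian curves, $\Phi(r/\theta_-)$ and $\Phi(r/\theta_+)$. Zhang and Song [7] obtained bounds of the same kind for Rayleigh-product channels.

These MIMO results allow arbitrary complex codewords, whereas transmitters use constellations. For instance, [6] reports a gap of about 4 dB between its bounds and a QPSK code, but its theory cannot say how much of the gap is due to QPSK. With a finite constellation the mutual information is a spin-glass free energy rather than a log-determinant. Its first-order limit was predicted by Tanaka [8] and Guo and Verdú [9], and established for real channels in [10]–[13].

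Two obstacles separate that limit from a second-order coding theorem. First, an error of order one in the mutual information is multiplied by $n$, and so is as large as the second-order term. Corrections of this order were found for the spiked Wigner model by El Alaoui, Krzakala and Jordan [14], following Guerra and Toninelli [15] and Talagrand [16], but for a random signal. A converse needs them for each deterministic input. Second, the variance of the information density depends on the codeword. This dependence already causes the gap between $\theta_-$ and $\theta_+$ in [6].

### A. Contribution and outline

We overcome both obstacles for every finite constellation that satisfies Assumption 1 below (full support of the optimal input law, no phase transition). For $n=\beta K$, $N=cK$ and every real $r$, we prove

$$\mathbb P_e(r|\beta,c)=\Phi\left(\frac{r-\sqrt\beta\,(\mathcal B+\mathcal G)}{\sqrt{V+\beta V_H}}\right).\tag{1}$$

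Here $V$ is the dispersion of a scalar Gaussian channel, $V_H$ accounts for the fading, and $\mathcal B$ is the order-one correction to the mutual information of i.i.d. inputs. The term $\mathcal G\ge0$ has no counterpart in [6]. It is gained by tuning the fluctuations of the empirical distribution of the $K$ symbols sent in one channel use.

The proof combines the cavity method of [14]–[16], run conditionally on the inputs, with a variant of Chatterjee's second-order Poincaré inequality [17]. For the converse we start from the idea of Polyanskiy and Verdú [18] that the output of a good code is close to the optimal output. We then use independent groups of receive antennas to transfer this information to the codewords. Sections II and III give the model and the results, and the appendices contain the proofs.

### Notation and definitions

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral (or Euclidean) and Frobenius norms, and $|\cdot|$ the Euclidean norm in fixed dimension. Functions of a symbol act entrywise on matrices. We write $\mathbb E$ for expectations in the MIMO channel, $\mathsf E$ for those in a scalar channel, and $\langle\cdot\rangle$ for posterior averages. The relation $a\lesssim b$ means $a=O(b)$. We say that $U_K\to u$ *exponentially* if $\Pr[|U_K-u|>\delta]$ is exponentially small in $K$ for every $\delta>0$. Estimates are stated along arbitrary sequences, so they hold uniformly by a subsequence argument.

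## II. Channel model and problem statement

Consider the channel

$$Y=\sqrt s\,AX+W,\qquad A=H/\sqrt K,\tag{2}$$

where $H\in\mathbb C^{N\times K}$ and $W\in\mathbb C^{N\times n}$ are independent with i.i.d. $\mathcal{CN}(0,1)$ entries, and $s=\sigma^{-2}>0$. Only the receiver knows $H$. The columns of $X$ and $Y$ are $x_t$ and $y_t$. Throughout, $K\to\infty$, $N=cK$, and $n\ge\beta_0K$ for fixed $c,\beta_0>0$. The constellation $\mathcal X\subset\mathbb C$ is finite, has at least two points, and meets the closed unit disk.

**Definition 1 (Codes).** A code consists of $M$ equiprobable words $X\in\mathcal X^{K\times n}$ with $\|X\|_F^2\le nK$, and a decoder acting on $(A,Y)$. The largest $M$ compatible with average error probability at most $\varepsilon$ is $M^*(n,\varepsilon)$.

For a law $p'$ on $\mathcal X$, let $Q_A^{p'}$ be the density of one output column when the input symbols are i.i.d. with law $p'$. The information density of one channel use and its mean are

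$$f^{p'}(x,y)=\log\frac{\pi^{-N}e^{-\|y-\sqrt sAx\|^2}}{Q_A^{p'}(y)},\qquad d^{p'}(x)=\mathbb E[f^{p'}\mid x].$$

Let $I_{p'}(\gamma)$ and $\mathrm{mmse}_{p'}(\gamma)=I_{p'}'(\gamma)$ refer to the scalar channel $z=\sqrt\gamma x+w$ with $x\sim p'$ and $w\sim\mathcal{CN}(0,1)$ [19]. Put

$$\Psi_{p'}(m)=I_{p'}\Big(\frac{cs}{1+sm}\Big)+c\log(1+sm)-\frac{csm}{1+sm},\qquad C(p')=\min_{m\ge0}\Psi_{p'}(m).\tag{3}$$

**Theorem 1 (Replica formula, cf. [8]–[13]).** *If $p_K$ and the type of $x\in\mathcal X^K$ both tend to $p'$, then $d^{p_K}(x)/K\to C(p')$.*

Appendix C proves this complex version. The derivative of $\Psi_{p'}$ has the sign of $m-\mathrm{mmse}_{p'}(cs/(1+sm))$, so only bounded $m$ matter. Translates of a Gaussian density are linearly independent, so $I_{p'}(\gamma)$, and hence $C(p')$, is strongly concave in $p'$. Let $p$ be the unique maximizer of $C(p')$ subject to $\mathsf E_{p'}|x|^2\le1$. Set $C=C(p)$, and drop the superscript $p$ from $Q_A$, $f$ and $d$.

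**Assumption 1.** The law $p$ charges every point of $\mathcal X$. The function $\Psi_p$ has a unique minimizer $m$, and $\Psi_p''(m)>0$.

From now on the scalar channel has input law $p$ and SNR $\gamma=cs/(1+sm)$, so that $m=\mathrm{mmse}_p(\gamma)$. Let $\iota$ be its information density. The Kuhn–Tucker conditions give $\nu\ge0$ with $\nu(\mathsf E|x|^2-1)=0$, and strong concavity gives $c_0>0$, such that

$$\mathsf E[\iota|x]=I_p(\gamma)+\nu(|x|^2-1),\qquad C(p')\le C+\nu(\mathsf E_{p'}|x|^2-1)-c_0|p'-p|^2.\tag{4}$$

**Remark 1 (Scope of the assumption).** For PSK on the unit circle, $p$ is uniform. Two minimizers produce a kink of the concave function $s\mapsto C$. A degenerate minimizer makes $1/s$ a critical value of the analytic function $c/\gamma-\mathrm{mmse}_p(\gamma)$. The assumption therefore holds at all but countably many SNRs.

It also holds at all sufficiently high SNRs whenever $\min_{\mathcal X}|x|<1$. Indeed, $\Psi_{p'}(m)\le\log|\mathcal X|$ forces $sm=O(1)$. On this range $\gamma\asymp s$ and $\gamma^2\mathrm{mmse}'_{p'}(\gamma)\to0$, so there is one stationary point, and it is nondegenerate. Moreover, $C(p')$ tends uniformly to the entropy of $p'$, whose constrained maximizer has full support.

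**Definition 2.** For $n=\beta K$, the *optimal average error probability for the second-order coding rate $r$*, written $\mathbb P_e(r|\beta,c)$, is the infimum of the upper limit of the error probability over code sequences with $\liminf(\log M-nKC)/\sqrt{nK}\ge r$.

## III. Main result

In the scalar channel let $\xi=x-\mathsf E[x|z]$, $v=\mathsf E[|\xi|^2|z]$ and $\tilde v=\mathsf E[\xi^2|z]$. Define

$$\kappa=\gamma^2/c,\qquad m_\pm=m^2\pm|\mathsf E\xi^2|^2,\qquad \mu_\pm=\mathsf E[v^2\pm|\tilde v|^2],$$
$$\chi=\mathsf E[|\xi|^4-2v^2-|\tilde v|^2],\qquad \mu_0=\mu_+-\chi,\qquad\omega=\mathsf{Var}[v].$$

Since $\mathrm{mmse}_p'=-\mu_+$, we have $\Psi_p''(m)=\kappa(1-\kappa\mu_+)$. Thus $\kappa\mu_\pm<1$ and $\kappa m_\pm<1$. We shall prove that $\kappa\mu_0<1$ as well. Set

$$V=\mathsf E\,\mathsf{Var}[\iota|x],\qquad V_H=-\tfrac12\log\big[(1-\kappa m_+)(1-\kappa m_-)\big],$$
$$\mathcal B=\frac14\log\frac{(1-\kappa\mu_0)^2}{(1-\kappa\mu_+)(1-\kappa\mu_-)}-\frac{\kappa(\chi+\omega)}{2(1-\kappa\mu_+)}.\tag{5}$$

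Let $\phi=(\phi_i)$ be an orthonormal basis of the real centered functions in $L^2(p)$. Let $T_0$ be the covariance matrix of $\mathsf E[\phi(x)|z]$, and put $h_+=\mathsf E[\phi(x)|\xi|^2]$ and $h_0=\mathsf E[\phi(x)(|\xi|^2-v)]$. Define the matrices of size $|\mathcal X|-1$

$$T=T_0+\frac{\kappa h_0h_0^{\sf T}}{1-\kappa\mu_0},\qquad J=T_0+\frac{\kappa h_+h_+^{\sf T}}{1-\kappa\mu_+}.$$

We shall see that $0\prec T\preceq I$. With $\Omega(\Sigma)=I+T^{1/2}(\Sigma-I)T^{1/2}$, let

$$F(\Sigma)=\tfrac12\log\det\Omega(\Sigma)-\tfrac12\operatorname{tr}J(\Sigma-I),\qquad\mathcal G=\max_{\Sigma\succeq0}F(\Sigma).\tag{6}$$

The composition of a vector in $\mathcal X^K$ and the correlation of two vectors are measured by

$$\zeta(x)=K^{-1/2}\sum_k\phi(x_k),\qquad\Gamma(x,x')=K^{-1/2}\sum_k\phi(x_k)\phi(x'_k)^{\sf T}.$$

For a word $X$, write $\zeta_t=\zeta(x_t)$, $\Gamma_{tt'}=\Gamma(x_t,x_{t'})$ and $\|X\|_\phi=\max_i\|\phi_i(X)\|$. Let $\tilde X$ be a sample from the posterior given $(A,Y)$, computed for the i.i.d. prior $p$.

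**Definition 3.** A sequence of words is *regular* if $\max_t|\zeta_t|=O(1)$, if $\|X\|_\phi^2+\mathbb E[\|\tilde X\|_\phi^2\mid X]=O(n)$, and if, for all $i,j,i',j'$,

$$\sum_{t\ne t'}\big(\Gamma_{tt'}^{ij}\Gamma_{tt'}^{i'j'}-\delta_{ii'}\delta_{jj'}\big)=o(n^2),\qquad\sum_{t\ne t'}|\Gamma_{tt'}|^4=o(Kn^2).\tag{7}$$

**Theorem 2.** *Under Assumption 1, for every regular sequence of words,*

$$\frac{\sum_t\big(f(x_t,y_t)-d(x_t)\big)}{\sqrt{nKV+n^2V_H}}\Rightarrow\mathcal N(0,1),$$
$$\sum_td(x_t)=n(KC+\mathcal B)+\nu(\|X\|_F^2-nK)+\tfrac12\sum_t\operatorname{tr}(T-J)(\zeta_t\zeta_t^{\sf T}-I)+o(n).\tag{8}$$

*Proof:* See Appendix D. ∎

**Theorem 3.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ and every sequence $n\ge\beta_0K$,*

$$\log M^*(n,\varepsilon)=n(KC+\mathcal B+\mathcal G)+\sqrt{nKV+n^2V_H}\;\Phi^{-1}(\varepsilon)+o(n).\tag{9}$$

*In particular, (1) holds for all real $r$. For codes in which the empirical law of $\zeta_1,\dots,\zeta_n$ tends to $\mathcal N(0,I)$ uniformly over the words, the upper bound in (9) holds with $\mathcal G$ replaced by $0$.*

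*Proof:* See Appendix B. ∎

**Remark 2 (On the quantity $\mathcal G$).** The receiver sees the composition $\zeta_t$ through a Gaussian channel of fixed dimension (Proposition 1(iv)), and (6) is water-filling for that channel. Independent symbols give $\Sigma=I$, and $F(I)=0$. Since $\nabla F(I)=(T-J)/2$, we have $\mathcal G>0$ if and only if $T\ne J$. For PSK, symmetry gives $h_0=h_+=0$, so $\mathcal G=0$.

**Remark 3 (High-SNR regime).** Take unit-energy square QAM with at least 16 points and let $s\to\infty$. Then $p$ tends to the uniform law, and $\kappa\mu_+,\kappa\mu_0\to0$. Laplace's method localizes $\mathsf E[|\xi|^2|x]$ and $\mathsf E[v|x]$ at the midpoints between $x$ and its nearest neighbors. There the posterior log-odds $l$ has density asymptotically proportional to $e^{-l/2}$. Up to a common factor, $|\xi|^2$ and $v$ become $e^{2l}/(1+e^l)^2$ and $e^l/(1+e^l)^2$.

The two integrals agree under $l\mapsto-l$. Both conditional means are thus asymptotic to the same multiple of the number of nearest neighbors of $x$, and this number is not constant. Hence $h_+\ne0$ and $|h_0|=o(|h_+|)$, so $\mathcal G>0$ for all large $s$.

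**Remark 4 (Relation to unconstrained alphabets).** Inserting a Gaussian law formally gives $m=1/(1+\gamma)$, $\mathcal B=\mathcal G=0$ and $V=1-m^2$, with $\gamma$ equal to $\delta_0(\sigma^2)$ of [6]. Then $V+\beta V_H=\theta_+^2$. This is a consistency check and not a case of Theorem 3.

**Remark 5 (Relation to outage).** Theorem 3 lets $n$ grow arbitrarily fast. The $\varepsilon$-capacity, optimized over all admissible inputs, is therefore $KC+\mathcal B+\mathcal G+\sqrt{V_H}\,\Phi^{-1}(\varepsilon)+o(1)$.

## IV. Summary and directions for future work

Under Assumption 1 we have found the exact second-order coding rate of the large quasi-static Rayleigh channel with a finite constellation. An optimal code must in general shape the covariance of the composition of each channel use, in addition to its mean. Phase transition points, optimal laws that omit constellation points, and block-lengths $n=o(K)$ are not covered.

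## Appendix A. Auxiliary results on information spectrum

Assumption 1 is in force from now on, except in the proofs of Lemma 5 and Theorem 1, which do not need it. The next result is proved in Appendix E, using only Appendix C.

**Proposition 1 (One and two channel uses).** *We have $\kappa\mu_0<1$ and $0\prec T\preceq I$. Send deterministic $x,x'\in\mathcal X^K$ through the same $A$ with independent noises. Write $f,f'$ for the information densities, and put $\zeta=\zeta(x)$, $\zeta'=\zeta(x')$ and $\Gamma=\Gamma(x,x')$.*

*(i) If $\zeta=o(\sqrt K)$, then*
$$d(x)=K(C-I_p(\gamma))+\sum_k\mathsf E[\iota|x_k]+\mathcal B+\tfrac12\operatorname{tr}(T-J)(\zeta\zeta^{\sf T}-I)+o(1+|\zeta|^2).$$
*The same holds for $d^{p_K}$ if $p_K\to p$ and all quantities are computed from $p_K$.*

*(ii) If $\zeta=O(1)$, then $\operatorname{Var}f=KV+o(K)$.*

*(iii) If $\zeta,\zeta'=O(1)$ and $\Gamma=o(\sqrt K)$, then $\operatorname{Cov}(f,f')=V_H+\mathcal W(\Gamma)+o(1+|\Gamma|^2)$. Here $\mathcal W$ is a fixed linear combination of the functions $\Gamma^{ij}\Gamma^{i'j'}-\delta_{ii'}\delta_{jj'}$.*

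*(iv) If $\zeta,\zeta'$ converge and $\Gamma=O(1)$, then the two posterior laws of $\zeta(\tilde x)$, together with their means, converge in distribution to independent limits. The first limit is*
$$\mathcal N(T^{1/2}\eta,\,I-T),\qquad\text{where }\eta\sim\mathcal N(T^{1/2}\zeta,\,I-T).\tag{10}$$

By (4), the first two terms in (i) sum to $KC+\nu(\|x\|^2-K)$. If $\zeta\sim\mathcal N(0,I)$ in (10), then $\eta\sim\mathcal N(0,I)$, and the first law in (10) is that of $\zeta$ given $\eta$.

A regular sequence satisfies $\sum_{t,t'}|\Gamma_{tt'}|^2\lesssim n\|X\|_\phi^2\lesssim n^2$. All but a small fraction of its pairs therefore have bounded $\Gamma_{tt'}$. By (iv) and Chebyshev's inequality, averages over $t$ of a bounded continuous function of the posterior law and its mean obey the law of large numbers.

**Lemma 1 (Converse bound, cf. [2], [3]).** *Suppose that each of $M$ words is decoded correctly with probability at least $1-\varepsilon$. For any conditional output density $Q'_A$, some word satisfies, for all $a>0$,*
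$$1-\varepsilon\le\Pr\Big[\log\frac{P(Y|X,A)}{Q_A'(Y)}\ge\log M-a\Big]+e^{-a}.$$

*Proof:* Some decoding set has probability at most $1/M$ under $P_AQ'_A$. Split this set according to the event displayed. ∎

**Lemma 2.** *Let $X$ be uniform on a code with $\|X\|_\phi\le\Lambda$, where $\Lambda\ge\sqrt n$. Let $i_{\mathcal T}$ be the information density, given $A$, between the input and output columns in a set $\mathcal T$. Then $\operatorname{Var}[i_{\mathcal T}|X]\lesssim|\mathcal T|\Lambda^2$.*

*Proof:* For any prior, let $\mathcal E$ be the input minus a posterior sample, and let $\mathcal R=W+\sqrt sA\mathcal E$. Differentiating the information density $i$ in $(H,W)$ gives
$$\|\nabla i\|^2\lesssim\big\langle K^{-1}\|\mathcal R\|_F^2\|\mathcal E\|^2+\|A\mathcal E\|_F^2\big\rangle.\tag{11}$$
Here $\mathcal E$ has $|\mathcal T|$ columns and $\|\mathcal E\|\lesssim\Lambda$. Apply the Gaussian Poincaré inequality. ∎

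**Lemma 3.** *There is $c_1>0$ such that, uniformly over $x\in\mathcal X^K$ and over all laws of $x$,*
$$d(x)\le KC+\nu(\|x\|^2-K)+O(1+|\zeta|^2),$$
$$I(x;y|A)\le KC+\nu(\mathbb E\|x\|^2-K)+O(1)-c_1\mathbb E|\zeta|^2.$$

*Proof:* The first bound follows from Proposition 1(i) if $\zeta=o(\sqrt K)$, and from $d=O(K)$ otherwise.

Cut the $\zeta$-space into unit cubes, and choose one type in each cube that contains any. Let $p'$ be the type chosen for the cube of $x$. We claim that, for small $c_1$,
$$d^{p'}(x)\le KC+\nu(\|x\|^2-K)+O(1)-2c_1|\zeta|^2.$$
It suffices to consider sequences along which $p'$ converges. If the limit differs from $p$, use Theorem 1 and (4). Otherwise, the implicit function theorem shows that the scalar SNR of $p'$ is $\gamma+O(|p'-p|)$. The type of $x$ is within $O(K^{-1/2})$ of $p'$, so Proposition 1(i) gives
$$d^{p'}(x)=KC(p')+\nu(\|x\|^2-K\mathsf E_{p'}|x|^2)+O(1+|\zeta|),$$
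and (4) applies again.

Finally, $I(x;y|A)$ is at most $\mathbb E\,d^{p'}(x)$ plus the entropy of the cube. That entropy is at most $O(1)+c_1\mathbb E|\zeta|^2$. ∎

**Proposition 2 (Small divergence forces regularity).** *For a random word $X$, put*
$$\Delta=n+\mathbb E\sum_t|\zeta_t|^2+\mathbb E\,D(P_{Y|A}\|Q_A^{\otimes n}).$$
*Then $\mathbb E\|X\|_\phi^2+\mathbb E\|\tilde X\|_\phi^2\lesssim\Delta$. If $\Delta=O(n)$, then (7) holds in probability.*

*Proof:* The receiver can subtract the contribution of $\mathsf Ex$, so assume $\mathsf Ex=0$. Then $\|X\|\lesssim\|X\|_\phi$. Also $\sum_t|\zeta_t|^2\lesssim\|X\|_\phi^2$.

*Step 1: Estimators.* Let $A_1,Y_1$ consist of $\lfloor N/4\rfloor$ rows of $A,Y$. Given $X$, the $(k,t)$ entry of $A_1^{\sf H}Y_1$ has the law of $\sqrt s\|a\|^2X_{kt}+\|a\|\sigma_{kt}w$. Here $a$ is a column of $A_1$, $w$ is an independent $\mathcal{CN}(0,1)$ variable, and
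$$\sigma_{kt}^2=1+s\mathsf E|x|^2+O\big((1+|\zeta_t|)/\sqrt K\big).$$
Its limiting laws, indexed by $\mathcal X$, are linearly independent Gaussian translates. So there is a bounded real Lipschitz function $g$ whose means under them are the values of $\phi_i$. The matrix $Z=g(A_1^{\sf H}Y_1)$ then satisfies
$$\|\mathbb E[Z|X]-\phi_i(X)\|_F^2\lesssim n+\sum_t|\zeta_t|^2.\tag{12}$$

Suppose that $\|X\|_\phi\lesssim\sqrt n$, and let $u$ be a unit vector. By the Gaussian Poincaré inequality in $L^4$, each entry of $u^{\sf T}(Z-\mathbb E[Z|X])$ has bounded fourth moment. On the convex set where $\|A\|\lesssim1$ and $\|W\|\lesssim\sqrt n$, the map $(H,W)\mapsto Z$ is $O(\sqrt{n/K})$-Lipschitz in Frobenius norm.

Apply Gaussian concentration to $\|u^{\sf T}(Z-\mathbb E[Z|X])\|$, and take a union bound over a net of $5^K$ vectors $u$. With (12), this gives $\|Z\|\lesssim\sqrt n$ outside an event of exponentially small probability. Such events are negligible below, because $\|Z\|_F^2\lesssim nK$ always.

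*Step 2: Coupling.* A compactly supported law on $\mathbb R^2$, convolved with a Gaussian, satisfies a logarithmic Sobolev inequality [20]. Fix a large $L_0$. If $\|A\|\le L_0$ and $\delta^{-1}=\sqrt sL_0$, then $Q_A$ is the law of
$$\sqrt sA(x+\delta w')+(I-s\delta^2AA^{\sf H})^{1/2}w'',$$
with $w',w''$ standard Gaussian. By tensorization, $Q_A^{\otimes n}$ satisfies this inequality with a dimension-free constant. It therefore satisfies $W_2^2(\cdot,Q_A^{\otimes n})\lesssim D(\cdot\|Q_A^{\otimes n})$ [21]. We can thus couple $Y$ with the output $\bar Y$ of an i.i.d. word, for the same $A$, so that
$$\mathbb E\big[\|Y-\bar Y\|_F^2;\ \|A\|\le L_0\big]\lesssim\Delta.\tag{13}$$

*Step 3: Norms.* Step 1 gives $\mathbb E\|\bar Z\|^2\lesssim n$ for the i.i.d. word. Then (12), (13) and Jensen's inequality give $\mathbb E\|X\|_\phi^2\lesssim\Delta$. Under $Q_A^{\otimes n}$, the sample $\tilde X$ is i.i.d., so $\log\mathbb E\exp(c'\|\tilde X\|_\phi^2)\lesssim n$ for some $c'>0$. The Donsker–Varadhan inequality gives the bound on $\tilde X$.

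*Step 4: Pairs.* Suppose that (7) fails in probability. Along a subsequence, there is then an event of probability bounded below on which $\|X\|_\phi\lesssim\sqrt n$ and one normalized sum in (7) stays away from zero with a fixed sign. Condition on this event. The divergence becomes at most $(\Delta+\log2)$ divided by its probability, so it is still $O(n)$.

Use four disjoint groups of rows to form estimators $Z_1,\dots,Z_4$ of $\phi_i(X),\phi_j(X),\phi_{i'}(X),\phi_{j'}(X)$. They are independent given $X$. Put $\hat\Gamma=Z_1^{\sf T}Z_2/\sqrt K$ and $\hat\Gamma'=Z_3^{\sf T}Z_4/\sqrt K$. In root mean square Frobenius norm, Steps 1 and 2 give three estimates:

- These matrices have size $O(n)$.
- Their conditional means are within $O(n/\sqrt K)$ of $\Gamma^{ij}$ and $\Gamma^{i'j'}$.
- They are within $O(n/\sqrt K)$ of their counterparts for $\bar Y$.

Hence $\mathbb E\sum_{t\ne t'}\Gamma^{ij}_{tt'}\Gamma^{i'j'}_{tt'}$ is within $o(n^2)$ of its i.i.d. value $n(n-1)\delta_{ii'}\delta_{jj'}$.

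For the second sum, use the convex 1-Lipschitz function
$$\mathfrak n(B)=\Big(\sum_{t\ne t'}(|B_{tt'}|-K^{1/4})_+^2\Big)^{1/2}.$$
For the i.i.d. word and $t\ne t'$, the two vectors forming $\hat\Gamma_{tt'}$ are independent. By Step 1, $\hat\Gamma_{tt'}$ then has bounded fourth moment. The estimates above and Jensen's inequality give $\mathbb E\,\mathfrak n(\Gamma^{ij})^2=o(n^2)$ for $X$. Since
$$\sum_{t\ne t'}(\Gamma_{tt'}^{ij})^4\lesssim\sqrt K\|\Gamma^{ij}\|_F^2+K\mathfrak n(\Gamma^{ij})^2,$$
both normalized sums in (7) have vanishing mean. This is a contradiction. ∎

In particular, suppose that $\Delta=O(n)$ and the $\zeta_t$ are uniformly bounded. Then for every $\delta>0$ there are sets of words of probability at least $1-\delta$ from which every selection is regular.

## Appendix B. Proof of Theorem 3

Formula (1) follows from (9) by monotonicity in $\varepsilon$.

### A. Proof of the converse

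Discarding all but a fixed fraction of the words, we may bound the maximal error probability by any $\varepsilon'\in(\varepsilon,1)$. We may also assume $\log M\ge nKC-O(n)$. We use the following fact twice. If a quantity of size $O(nK)$ is attached to each word, then a fraction $\gtrsim1/(nK)$ of the words lies below its average plus one. Restricting to these words costs $o(n)$ nats.

*Step 1: Norms.* Let $X$ be uniform on any subcode of size $e^{nKC-O(n)}$ or more with $\|X\|_\phi\le\Lambda$, where $\Lambda\ge\sqrt n$. Apply Lemma 1, with the output density of this subcode, to the words whose mean information density is at most $I(X;Y|A)+1$. Lemma 2 and Chebyshev's inequality yield
$$I(X;Y|A)\ge nKC-O(\sqrt n\Lambda).$$
We have $I(X;Y|A)\le\sum_tI(x_t;y_t|A)$. Moreover, the divergence in $\Delta$ equals $\mathbb E\sum_td(x_t)-I(X;Y|A)$. Lemma 3 and the power constraint therefore give
$$\Delta\lesssim\sqrt n\Lambda.\tag{14}$$

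Split the code into $O(\log K)$ classes, defined by $\|X\|_\phi\le\sqrt n$ or by $\Lambda/2<\|X\|_\phi\le\Lambda$, and keep the largest. In the second case, Proposition 2 and (14) give $\Lambda^2\lesssim\sqrt n\Lambda$. In both cases $\Lambda\lesssim\sqrt n$ and $\Delta\lesssim n$.

*Step 2: Exceptional columns.* Fix a large $L$. Half of the words have $\sum_t|\zeta_t|^2\lesssim n$. For them, $\mathcal T=\{t:|\zeta_t|>L\}$ has size $O(n/L^2)$. Keep a subcode with a common $\mathcal T$. This costs at most $\delta_Ln$ nats, where $\delta_L$ denotes quantities that vanish as $L\to\infty$.

By (14) and Proposition 2, we may keep half of these words so that they are regular outside $\mathcal T$. Let $P_{\mathcal T}$ be the output density of this subcode on $\mathcal T$, and $i_{\mathcal T}$ the corresponding information density. By Lemma 3, a further restriction costing $o(n)$, with $P_{\mathcal T}$ left unchanged, ensures
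$$\mathbb E[i_{\mathcal T}|X]\le\sum_{t\in\mathcal T}\big(KC+\nu(\|x_t\|^2-K)+O(1)\big)+1.\tag{15}$$
Lemma 2 gives $\operatorname{Var}[i_{\mathcal T}|X]\lesssim n^2/L^2$.

*Step 3: The auxiliary output law.* Let $\Sigma_*$ attain (6). Let $\varpi_0$ be the log-density of $\mathcal N(0,\Omega(\Sigma_*))$ relative to $\mathcal N(0,I)$. In (10), the second moment of $\eta$ is $\Omega(\zeta\zeta^{\sf T})$. A direct calculation gives
$$\tfrac12\operatorname{tr}(T-J)(\zeta\zeta^{\sf T}-I)-\mathbb E[\varpi_0(\eta)|\zeta]=F(\Sigma_*)+\operatorname{tr}\nabla F(\Sigma_*)(\zeta\zeta^{\sf T}-\Sigma_*)\le\mathcal G.\tag{16}$$
The inequality is the optimality condition for $\Sigma_*$.

Truncate $\varpi_0$ to a bounded continuous $\varpi$. Choose the level so that $\log\int e^\varpi d\mathcal N(0,I)\le1/L$, and so that the left side of (16) changes by at most $1/L$ for $|\zeta|\le L$. Put $\eta(y)=T^{-1/2}\langle\zeta(\tilde x)\rangle$ and
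$$Q'_A=P_{\mathcal T}\prod_{t\notin\mathcal T}\frac{e^{\varpi(\eta(y_t))}Q_A(y_t)}{Z_A},\qquad Z_A=\int e^{\varpi(\eta(y))}Q_A(y)\,dy.$$
Proposition 1(iv), averaged over independent i.i.d. inputs, gives the limits of $\mathbb EZ_A$ and $\mathbb EZ_A^2$. Thus $Z_A\to\int e^\varpi d\mathcal N(0,I)$ in probability.

Combine the law of large numbers for $\varpi(\eta(y_t))$ with (8), (15), (16) and the power constraint. For every remaining word, with probability at least $1-\delta_L-o(1)$,
$$\log\frac{P(Y|X,A)}{Q'_A(Y)}\le n(KC+\mathcal B+\mathcal G+\delta_L)+\sum_{t\notin\mathcal T}\big(f(x_t,y_t)-d(x_t)\big).$$
Apply Theorem 2, and Lemma 1 with $a=\sqrt n$. Then let $L\to\infty$ and $\varepsilon'\downarrow\varepsilon$. This proves the upper bound in (9).

For the last assertion of the theorem, take $\varpi=0$. The sum over $t\notin\mathcal T$ of the quadratic terms in (8) is then at most $(\delta_L+o(1))n$.

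### B. Proof of achievability

Fix $\Sigma\succ0$ and $\delta>0$. Cut off the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I)$ far from the origin, and renormalize it. This gives an even, continuous, compactly supported density $g$. Define a law on $\mathcal X^K$ by
$$P(x)\propto p^{\otimes K}(x)\,g(\zeta)\Big(1+\frac{h_K^{\sf T}\zeta}{1+|\zeta|}\Big).$$
By the central limit theorem, the linear equation $\mathbb E_P\zeta=0$ has a solution $h_K\to0$. The information density of $P$ is at least $f-\log(\delta+\langle g(\zeta(\tilde x))\rangle)-o(1)$.

Let $\bar g(\eta)=\int g\,d\mathcal N(T^{1/2}\eta,I-T)$ and
$$\Theta(\zeta)=\tfrac12\operatorname{tr}(T-J)(\zeta\zeta^{\sf T}-I)-\mathbb E[\log(\delta+\bar g(\eta))|\zeta].$$
Without the cutoff, $\bar g$ is the density of $\mathcal N(0,\Omega(\Sigma))$ relative to $\mathcal N(0,I)$, and for $\delta=0$ the mean of $\Theta$ is $F(\Sigma)$. The cutoff increases $\bar g$ by at most the renormalizing factor. For any $\delta'>0$, we can therefore arrange $\lim\mathbb E_P\Theta>F(\Sigma)-\delta'$.

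Under $P^{\otimes n}$, the event
$$-\delta n\le\|X\|_F^2-nK\mathsf E|x|^2\le0$$
has probability bounded below. Indeed, this centered sum either vanishes identically or is asymptotically normal with standard deviation $O(\sqrt{nK})=O(n)$. Also $\Delta=O(n)$, because $P/p^{\otimes K}$ is bounded.

By Proposition 2 and the law of large numbers, the event contains a set $\mathcal F$ of regular words with $\sum_t\Theta(\zeta_t)\ge n(F(\Sigma)-\delta')$, whose probability is still bounded below. These words are admissible.

Draw $M$ words from $P^{\otimes n}(\cdot|\mathcal F)$. Decode by comparing the information density $i$ of $P^{\otimes n}$ with $\log M+\sqrt n$. The mean error probability is at most
$$\sup_{X\in\mathcal F}\Pr[i\le\log M+\sqrt n\mid X]+e^{-\sqrt n}/P^{\otimes n}(\mathcal F).$$
Theorem 2 and the law of large numbers for posterior averages give the lower bound in (9), with $F(\Sigma)-\delta'-\nu\delta$ in place of $\mathcal G$. Let $\delta,\delta'\to0$ and optimize over $\Sigma$. ∎

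## Appendix C. Gaussian tools and related results

### A. Replicas and integration by parts

Here and in Appendix E, the true SNR is $s_\star$, and $s$ is a variable. We consider one channel use with i.i.d. prior $p_K$, and add the observation $\sqrt\lambda x+\tilde w$. The input is $x^1$, and $x^2,x^3,\dots$ are independent posterior samples. These *replicas* are exchangeable. Put $r^a=y-\sqrt sAx^a$. Given $A$, each pair $(x^a,r^a)$ has the law of $(x^1,w)$.

A second family $1',2',\dots$ comes from a system whose matrix has correlation $\theta\in[0,1]$ with $A$, and which is otherwise independent. Let $\theta_{ab}=1$ within a family and $\theta_{ab}=\theta$ across families. Define
$$q_{ab}(x_k)=\theta_{ab}\bar x^a_kx^b_k,\qquad R=\frac1K\sum_kq(x_k),\qquad U_{ab}=\frac{(r^a)^{\sf H}r^b}N.$$

**Summation convention.** Suppose that each family has $\ell$ members, and let $\Pi$ be the projection that subtracts the mean in each family. By exchangeability, expectations of matrix products and traces are Laurent polynomials in $\ell$ for large $\ell$. *Unless $\ell$ is displayed, we mean their values at $\ell=1$.*

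Thus, if replicas $1,\dots,j$ already occur in an expression, a sum of terms $t_a$ over their family means
$$t_1+\dots+t_j+(1-j)t_{j+1}.$$
Within a family, $\Pi_{aa}=0$ and $\Pi_{ab}=-1$ for $a\ne b$. The convention only abbreviates finite linear combinations, and it preserves algebraic identities valid for all large $\ell$. It is natural because the joint density of the observations and $j$ replicas is the product of $j$ priors and likelihoods, times the output density to the power $1-j$. Its logarithmic derivatives are sums of exactly this kind.

We write $\mathbf e_a$ for the coordinate vectors and $\mathbf e_{ab}=\mathbf e_a-\mathbf e_b$.

**Lemma 4.** *For any function $G$ of finitely many $x^a$,*
$$\mathbb E[G\,(U-I)(I-\Pi)]=0,\qquad\mathbb E\big[G\,(U+s(U-I)R)\,\Pi\big]=0.\tag{17}$$

*Proof:* The derivative of the log-density in $\bar y_i$ is $-\sum_br_i^b$, summed over the family of $y$. Integration by parts against $G\bar r^a_i$ gives the first identity.

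For $b,b'$ in one family, $N(U\mathbf e_{bb'})_a=-\sqrt s\,(r^a)^{\sf H}A(x^b-x^{b'})$, with that family's matrix. Integrate by parts in $A_{ik}$ at fixed observations. The derivative of $\bar r_i^a$ contributes $-\sqrt s\,\theta_{ab}\bar x_k^a/K$. The log-density contributes $\sqrt s\sum_e\theta_{eb}r_i^e\bar x_k^e/K$. Summing over $i$ and $k$ gives the second identity. ∎

### B. Concentration and proof of Theorem 1

Let $f$ now be the information density of the enlarged observation, and $\mathcal I_K(s,\lambda)=\mathbb Ef/K$. This function is uniformly Lipschitz and concave in each variable [19].

Where $\|A\|\lesssim1$ and $\|w\|+\|\tilde w\|\lesssim\sqrt K$, the function $f$ is $O(\sqrt K)$-Lipschitz in $(H,w,\tilde w,x^1)$. Gaussian concentration, and Hamming concentration for $x^1$, show that $f/K-\mathcal I_K\to0$ exponentially. The same gradient bound and permutation invariance give $\mathbb E[f|x^1]-\mathbb Ef=o(K)$ whenever the type of $x^1$ approaches $p_K$.

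**Lemma 5.** *Suppose that $p_K\to p'$, $\mathcal I_K\to\mathcal I$ and $(s_K,\lambda_K)\to(s,\lambda)$.*

*(i) If $\lambda>0$ and $m'=\partial_\lambda\mathcal I$ exists, then $R_{12}\to\mathsf E_{p'}|x|^2-m'$ exponentially.*

*(ii) If $s>0$ and $\partial_s\mathcal I$ exists, then it equals $\psi(s,m'):=cm'/(1+sm')$ for some $m'\ge0$. Moreover, $R_{12}\to\mathsf E_{p'}|x|^2-m'$ and $U_{12}\to1/(1+sm')$ exponentially.*

*Proof:* Put $e=x^1-x^2$. Replacing $\sqrt s$ by $\sqrt s+\delta$ at fixed noise decreases $f$ by
$$\log\big\langle\exp\big(-2\delta\operatorname{Re}(r^2)^{\sf H}Ae-\delta^2\|Ae\|^2\big)\big\rangle.$$
In case (ii), this quantity divided by $K$ converges exponentially to $-2\delta\sqrt s\,\partial_s\mathcal I+o(\delta)$. Chernoff's bound, for both signs of $\delta$, gives $\operatorname{Re}(r^2)^{\sf H}Ae/K\to\sqrt s\,\partial_s\mathcal I$ exponentially. Now
$$2\sqrt s\operatorname{Re}(r^2)^{\sf H}Ae=s\|Ae\|^2+\|r^2\|^2-\|r^1\|^2,$$
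and each $r^a$ is standard Gaussian. Hence $\operatorname{Re}U_{12}\to u:=1-s\,\partial_s\mathcal I/c$ exponentially. The same argument for the side channel gives the real part in (i).

For the imaginary parts, suppose that $\operatorname{Im}U_{12}>\delta$ has probability $e^{-o(K)}$ along a subsequence. Take two disjoint sets of $j$ replicas. Repeated use of Jensen's inequality shows that, with probability $e^{-o(K)}$, the inequality holds for all $j^2$ pairs across the sets. The two averages of $r^a/\sqrt N$ are then at distance $\gtrsim\delta$. But exponential concentration of the real parts bounds their squared distance by $O(1/j)$. This is a contradiction for large $j$. The same reasoning applies to $R_{12}$ once its real part concentrates.

It remains to treat $\operatorname{Re}R_{12}$ in (ii). Put $\Upsilon=U-I+u\Pi$, whose entries tend to zero exponentially. Multiplying the second identity in (17) by $\mathbf e_{12}$ on both sides gives
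$$\mathbb E\big[G\big(2(1-u)-su\|e\|^2/K\big)\big]=-\mathbb E\big[G\,\mathbf e_{12}^{\sf T}\Upsilon(I+sR)\mathbf e_{12}\big].$$
Taking $G=1$ shows that $u=1/(1+sm')$ for some $m'\ge0$. Now let $G$ be the indicator of $\pm(\|e\|^2/2K-m')>\delta$. The left side has modulus $\gtrsim\delta\,\mathbb EG$. For every $\delta'>0$, the right side is at most $\delta'\mathbb EG$ plus an exponentially small term. Thus $\mathbb EG$ is exponentially small. ∎

*Proof of Theorem 1:* We use adaptive interpolation [13]. Along a convergent subsequence, Lemma 5 and concavity give $\partial_s\mathcal I_K-\psi(s,\partial_\lambda\mathcal I_K)\to0$ boundedly and almost everywhere. Write $\psi'=\partial_m\psi$. For a function $m_t$ on $[0,s]$, define
$$\mathcal A[m_\cdot]=I_{p'}\Big(\lambda+\int_0^s\psi'(t,m_t)\,dt\Big)+\int_0^s\big(\psi(t,m_t)-m_t\psi'(t,m_t)\big)\,dt.$$
For constant $m_t$ and $\lambda=0$, this is (3). Let $\bar m$ be the constant with the same value of $\int\psi'$. Concavity gives $\psi(t,m_t)-m_t\psi'(t,m_t)\ge\psi(t,\bar m)-\bar m\psi'(t,m_t)$. Hence
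$$\mathcal A[m_\cdot]\ge\mathcal A[\bar m],\quad\text{with equality only if }m_t=\bar m\text{ almost everywhere}.\tag{18}$$

Integrate $\mathcal I_K$ along the path $\dot\lambda=-\psi'(t,m_t)$ that ends at $(s,\lambda)$. Up to the integrated error in the differential equation, a constant $m_t$ gives $\mathcal I_K\le\mathcal A$ by concavity, while the choice $m_t=\partial_\lambda\mathcal I_K$ gives $\mathcal I_K=\mathcal A$. Both backward flows have Jacobian at least one, since $\partial_\lambda\mathcal I_K$ decreases in $\lambda$. The error thus vanishes after averaging the endpoint over any short interval. By (18) and continuity, $\mathcal I=\min_{\bar m}\mathcal A[\bar m]$. ∎

Now let $p_K\to p$, compute $m$, $\gamma$ and $\mathsf E$ from $p_K$, and consider the path
$$u=\frac1{1+sm},\qquad\lambda=\gamma-csu,\qquad\kappa_s=cs^2u^2,\qquad0\le s\le s_\star.\tag{19}$$
Along it, $\kappa_s$ increases from $0$ to $\kappa$. For the limiting prior and each $s>0$ on the path, $m$ is the only constant minimizer of $\mathcal A$. Otherwise, using another minimizer on $[0,s]$ and $m$ on $[s,s_\star]$ would contradict (18) or Assumption 1. By the envelope theorem, $\partial_s\mathcal I=\psi(s,m)$ there.

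Let $\mathsf E$ also cover replicas from two independent scalar channels. Put
$$\rho=R-\mathsf Eq,\qquad\Upsilon=U-I+u\Pi.$$
Then, uniformly along the path and in $\theta$,
$$\rho_{ab}\to0\quad\text{and}\quad\Upsilon_{ab}\to0\quad\text{exponentially}.\tag{20}$$
Within a family this follows from Lemma 5(ii), or from Lemma 5(i) if $s\to0$. Diagonal and cross-family entries are averages of independent variables.

Statement (20) remains true given inputs whose joint type tends to $p\otimes p$. Indeed, by permutation invariance this amounts to conditioning on an event of probability $e^{-o(K)}$. Finally, $(\mathsf Eq)\Pi=m\Pi$, so (17) becomes
$$\mathbb E[G\Upsilon]=su^2\,\mathbb E[G\,\Pi\rho\Pi]-su\,\mathbb E[G\,\Upsilon\rho\Pi].\tag{21}$$
This also holds conditionally, since $G$ may contain the indicator of the inputs.

### C. A criterion for asymptotic normality

**Lemma 6 (Variation on [17]).** *Let $F_K$ be smooth functions of standard Gaussian vectors, and let $P_\tau$ be the Ornstein–Uhlenbeck semigroup. Suppose that $\mathbb E\|\nabla F_K\|^2=O(1)$, that $\operatorname{Var}F_K$ is bounded below, and that $\mathbb E\|P_\tau\nabla^2F_K\|\to0$ for each $\tau>0$. Then the standardized $F_K$ tends to $\mathcal N(0,1)$.*

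*Proof:* Since $\mathbb E|F_K-P_\tau F_K|^2\le\tau\,\mathbb E\|\nabla F_K\|^2$, it suffices to treat $\tilde F=P_\tau F_K$. For $\theta$-correlated Gaussian vectors $Z$ and $Z_\theta$,
$$\operatorname{Cov}(\tilde F,h(\tilde F))=\int_0^1\mathbb E\big[h'(\tilde F(Z))\,\nabla\tilde F(Z)\cdot\nabla\tilde F(Z_\theta)\big]\,d\theta.\tag{22}$$
By hypercontractivity, $\|\nabla\tilde F\|^2$ is uniformly integrable. Projecting both gradients on a large fixed ball therefore changes their product little in $L^1$. The projected product has a gradient of mean norm $O(\mathbb E\|\nabla^2\tilde F\|)=o(1)$. By the Gaussian Poincaré inequality in $L^1$, it is asymptotically constant. Thus (22) is asymptotically Stein's equation for the normal law. ∎

## Appendix D. Proof of Theorem 2

Equation (8) follows from Proposition 1(i) and (4). We check the conditions of Lemma 6 for $F_K=n^{-1}\sum_tf_t$, where $f_t=f(x_t,y_t)$.

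*Step 1: Variance and gradient.* Pairs with $|\Gamma_{tt'}|\ge\delta\sqrt K$ satisfy
$$|\operatorname{Cov}(f_t,f_{t'})|+|\mathcal W(\Gamma_{tt'})|\lesssim K\le|\Gamma_{tt'}|^4/(\delta^4K).$$
They are negligible by (7). Sum Proposition 1(ii)–(iii) over the remaining terms, use (7) and $\sum|\Gamma_{tt'}|^2\lesssim n^2$, and let $\delta\to0$. This gives
$$\operatorname{Var}\sum_tf_t=nKV+n^2V_H+o(n^2).$$
Note that $V_H>0$. Regularity gives $\mathbb E\langle\|\mathcal E\|^2+\|\mathcal R\|^2\rangle\lesssim n$, so (11) yields $\mathbb E\|\nabla F_K\|^2=O(1)$. Here and below we may assume $\|A\|\lesssim1$ and $\|W\|\lesssim\sqrt n$. The complement has exponentially small probability, and the normalized quantities have moments polynomial in $K$.

*Step 2: Hessian.* Take a unit direction $(\dot H,\dot W)$, and put $B=\sqrt{s/K}\,\dot H$. For column $t$, write $e=x_t-\tilde x$, $r=w_t+\sqrt sAe$ and $\dot r=\dot w_t+Be$. The second derivative of $f_t$ is
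$$-2\|\dot w_t\|^2+2\langle\|\dot r\|^2\rangle-4\operatorname{Var}_t(\operatorname{Re}r^{\sf H}\dot r),$$
where $\operatorname{Var}_t$ is the posterior variance. The first two terms sum to $O(1+\langle\|\mathcal E\|^2\rangle/K)$, whose mean is $o(n)$.

Use real coordinates, and let $\Xi_t$ be the posterior covariance matrix. Up to a constant, $\operatorname{Re}r^{\sf H}\dot r$ is linear in $\xi=\tilde x-\langle\tilde x\rangle$, apart from the term $\sqrt s(A\xi)^{\sf T}B\xi$. Expanding the variance of that term in cumulants gives
$$\operatorname{Var}_t(\operatorname{Re}r^{\sf H}\dot r)\le O(\|\Xi_t\|)\big\langle\|B^{\sf H}r\|^2+\|Be\|^2+\|\dot w_t\|^2\big\rangle+2k_t,\tag{23}$$
where the fourth-cumulant term is
$$k_t=\tfrac14\sum_{i,j,k,l}B_{ik}B_{jl}\,\partial_{w_i}\partial_{w_j}(\Xi_t)_{kl}.$$
This formula holds because the posterior is an exponential family in $w$ with statistic $2\sqrt sA\tilde x$.

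Next, $\|\Xi_t\|_F^2=\frac14\langle(\operatorname{Re}(x^2-x^3)^{\sf H}(x^4-x^5))^2\rangle$. By (20), $\|\Xi_t\|_F/K\to0$ exponentially. Columns with $\|\Xi_t\|>\delta K$ thus contribute $o(n)$ in mean to the sum of the first terms in (23). Uniformly in the direction, the other columns contribute $O(\delta)\langle\|\mathcal R\|^2+\|\mathcal E\|^2+K\rangle$, whose mean is $O(\delta n)$.

Finally, two integrations by parts and Bessel's inequality give
$$|P_\tau k_t|\lesssim K^{-1}\|P_\tau\nabla_w^2\Xi_t\|_F\le c_\tau K^{-1}\big(P_\tau\|\Xi_t\|_F^2\big)^{1/2},$$
whose mean tends to zero. Since posterior variances are nonnegative, these upper bounds prove $\mathbb E\|P_\tau\nabla^2F_K\|\to0$. ∎

## Appendix E. The cavity calculation and proof of Proposition 1

We work on the path (19). Expectations $\mathbb E$ are now conditional on $x^1=x$ and $x^{1'}=x'$. For statements about one input, the second family is omitted.

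### A. Preliminaries

For a function $\varphi$ of finitely many scalar replicas, define
$$S_\varphi=K^{-1/2}\sum_k(\varphi(x_k)-\mathsf E\varphi),\qquad D_\varphi=\Pi\,\mathsf{Cov}(\varphi,q)\,\Pi,\qquad M=\sqrt K\,\Pi\rho\Pi.$$
Covariances are bilinear. On arrays $B=\Pi B\Pi$, let $\mathsf CB=D_{\operatorname{tr}(Bq)}$. The projections allow each $x^a$ to be replaced by its error $\xi^a$, and these errors are conditionally independent and centered. Hence $\mathsf C$ does not mix the diagonal blocks with each other or with the cross blocks. On one family,
$$\mathsf CB=\mathsf E[v^2]B+\mathsf E[|\tilde v|^2]B^{\sf T}+\chi\,\Pi\operatorname{diag}(B)\Pi+\omega(\operatorname{tr}B)\Pi.\tag{24}$$
For an integer $\ell\ge4$, its spectrum is as follows.

| Eigenspace | Eigenvalue | Multiplicity |
|---|---|---|
| multiples of $\Pi$ | $\mu_++\chi(1-1/\ell)+\omega(\ell-1)$ | $1$ |
| $\Pi\operatorname{diag}(a)\Pi$ with $\sum a_i=0$ | $\mu_++\chi(1-2/\ell)$ | $\ell-1$ |
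| symmetric, zero diagonal | $\mu_+$ | $\ell(\ell-3)/2$ |
| antisymmetric | $\mu_-$ | $(\ell-1)(\ell-2)/2$ |

On Hermitian arrays with a real or an imaginary cross block, the eigenvalues are $\theta^2m_+$ and $\theta^2m_-$, respectively.

Suppose for now that $\kappa_s\mu_0\ne1$. At $\ell=1$, none of the listed eigenvalues then equals $1/\kappa_s$. The operator $\mathsf C$ is annihilated by the polynomial with these roots, identically in $\ell$. Therefore $\mathsf L=(1-\kappa_s\mathsf C)^{-1}$ is a polynomial in $\mathsf C$ whose coefficients are rational in $\ell$ and regular at $\ell=1$. Define
$$\mathcal K(\varphi,\varphi')=\mathsf{Cov}(\varphi,\varphi')+\kappa_s\operatorname{tr}(D_\varphi\mathsf LD_{\varphi'}).$$

Let $(\vartheta_i)$ list the functions $\phi_i(x^1)$, $\phi_i(x^{1'})$ and $\phi_i(x^1)\phi_j(x^{1'})$. The vector $\bar\zeta=(S_{\vartheta_i})=(\zeta,\zeta',\Gamma)$ is deterministic. Put $k_\varphi=(\mathcal K(\varphi,\vartheta_i))_i$.

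**Proposition 3.** *If $\kappa_s\mu_0$ stays away from $1$ and $\bar\zeta=o(\sqrt K)$, then*
$$\mathbb E[S_\varphi S_{\varphi'}]=\mathcal K(\varphi,\varphi')+k_\varphi^{\sf T}(\bar\zeta\bar\zeta^{\sf T}-I)k_{\varphi'}+o(1+|\bar\zeta|^2).\tag{25}$$
*If $\bar\zeta$, $s$ and $\theta$ also converge, then the $S_\varphi$ are asymptotically jointly Gaussian, with means $k_\varphi^{\sf T}\bar\zeta$ and covariances $\mathcal K(\varphi,\varphi')-k_\varphi^{\sf T}k_{\varphi'}$.*

*Proof:* Let $\varrho$ be $K^{-1/2}$ plus the largest $|\rho_{ab}|$ among the finitely many replicas involved. Let $\mathfrak s$ be one plus the sum of the $|S_\varphi|$ involved, including all the $|S_{q_{ab}}|$. Then $\sqrt K\varrho\lesssim\mathfrak s\lesssim\sqrt K$. Adding relabeled copies to this list changes $\|\mathfrak s\|_2$ by a bounded factor. Exponentially small errors are omitted.

*Step 1: Decoupling one antenna.* Fix $k$. Multiply the $k$th columns of both channel matrices by $\sqrt\tau$, and give coordinate $k$ the side SNR $\lambda+(1-\tau)csu$. Let $\mathbb E_\tau$ be the resulting expectation. At $\tau=0$, coordinate $k$ is independent of the rest and follows the scalar model given $(x_k,x'_k)$.

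Gaussian differentiation of the joint density in the column variance produces the factor $cs\operatorname{tr}((U-I)q(x_k))$. Differentiation in the side SNR produces $-\operatorname{tr}(\Pi q(x_k))$. For a function $G$ of the replicas, therefore,
$$\frac d{d\tau}\mathbb E_\tau G=cs\,\mathbb E_\tau[G\operatorname{tr}(\Upsilon q(x_k))].$$
The entries of $\Upsilon$ are bounded outside an exponentially rare event. By Gronwall's lemma, expectations of nonnegative functions are comparable for all $\tau$.

Identity (21) holds for $\mathbb E_\tau$, with weight $\tau$ on the $k$th term of $R$. It gives $|\mathbb E_\tau[G\Upsilon]|\lesssim\mathbb E[|G|\varrho]$. Apply this bound, with $G\rho_{ab}$ in place of $G$, to the last term of (21). We obtain
$$\frac d{d\tau}\mathbb E_\tau G=\frac{\kappa_s}{\sqrt K}\mathbb E_\tau[G\operatorname{tr}(M^-q(x_k))]+O(\mathbb E[|G|\varrho^2]),\tag{26}$$
where a superscript minus omits coordinate $k$ from the sums.

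*Step 2: An approximate integration by parts.* Put $\varphi^\circ=\varphi-\mathsf E[\varphi|x^1,x^{1'}]$. Let $G$ be a function of real variables $S_{\varphi_j}$ with bounded first and second derivatives. Expand
$$G(S)=G(S^-)+K^{-1/2}\sum_j(\varphi_j(x_k)-\mathsf E\varphi_j)\,\partial_jG(S^-)+O(1/K),$$
and multiply by $\varphi^\circ(x_k)$.

The first term has mean zero at $\tau=0$. Its derivative is given by (26). A second use of (26) replaces $\mathbb E_\tau$ in that derivative by $\mathbb E_0$, under which it factorizes. The second term may be evaluated at $\tau=0$ with error $O(K^{-1/2}\mathbb E\varrho)$. In the factors that remain, we return from $(\mathbb E_0,S^-)$ to $(\mathbb E,S)$ in the same way.

Sum over $k$ and divide by $\sqrt K$. The errors total $O(\mathbb E[(1+|G|)\mathfrak s\varrho])$. The averages over $k$ of the scalar conditional expectations tend to $\mathsf E$. Hence
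$$\mathbb E[S_{\varphi^\circ}G]=\sum_j\mathsf E[\varphi^\circ\varphi_j^\circ]\,\mathbb E\partial_jG+\kappa_s\operatorname{tr}(D_{\varphi^\circ}\mathbb E[MG])+\mathrm{err},\tag{27}$$
where $\mathrm{err}=o(\|\mathfrak s\|_2(1+\|G\|_2))$ by (20).

*Step 3: Solving the system.* We have $S_\varphi=S_{\varphi^\circ}+\sum_i\mathsf E[\varphi\vartheta_i]\bar\zeta_i$. Take $\varphi=q_{ab}$ in (27), and multiply by $\Pi$ on both sides. With $\mathsf NB=\sum_iD_{\vartheta_i}\operatorname{tr}(D_{\vartheta_i}B)$, the result is
$$(1-\kappa_s\mathsf C+\kappa_s\mathsf N)\,\mathbb E[MG]=\sum_i\bar\zeta_iD_{\vartheta_i}\mathbb EG+\sum_jD_{\varphi_j^\circ}\mathbb E\partial_jG+\mathrm{err}.$$
This is a finite linear system, since all arrays are symmetric in the unused replicas.

The array $B=D_{\vartheta_i}(\mathsf LD_{\vartheta_j})$ distinguishes only the replicas $1$ and $1'$. By the summation convention, $\operatorname{tr}B=B_{11}+B_{1'1'}$. Moreover, $B_{11}$ equals the sum of $B_{1a}$ over the first family, which vanishes because $B=B\Pi$. The same holds for $B_{1'1'}$, so $\operatorname{tr}B=0$. Therefore $\mathsf{NLN}=0$, and the system has the inverse $\mathsf L-\kappa_s\mathsf{LNL}$.

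Substitute into (27), and use $D_{\varphi^\circ}=D_\varphi-\sum_i\mathsf E[\varphi\vartheta_i]D_{\vartheta_i}$. This gives
$$\mathbb E[S_\varphi G]=k_\varphi^{\sf T}\bar\zeta\,\mathbb EG+\sum_j\big(\mathcal K(\varphi,\varphi_j)-k_\varphi^{\sf T}k_{\varphi_j}\big)\mathbb E\partial_jG+\mathrm{err}.$$
Linear $G$ give $\mathbb E\mathfrak s^2\lesssim1+|\bar\zeta|\,\|\mathfrak s\|_2+o(\mathbb E\mathfrak s^2)$, and hence $\mathbb E\mathfrak s^2\lesssim1+|\bar\zeta|^2$. Constant and linear $G$ then give (25). Complex exponentials give the differential equation of the Gaussian characteristic function. ∎

### B. Proof of Proposition 1

*Stability.* Proposition 3 implies $\mathcal K(\varphi,\varphi)\ge0$ for real $\varphi$. For $\varphi=\operatorname{tr}(Bq)$ with $B=\Pi B\Pi$, this quantity equals $\operatorname{tr}(B\,\mathsf{CL}B)$. Take $B=\mathbf e_{12}\mathbf e_{12}^{\sf T}-\mathbf e_{34}\mathbf e_{34}^{\sf T}$. Its squared norm is $8$. Of this, $4/(1-2/\ell)$ lies in the second eigenspace of the table, and the rest lies in the third. At $\ell=1$, we obtain
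$$\frac{12\mu_+}{1-\kappa_s\mu_+}-\frac{4\mu_0}{1-\kappa_s\mu_0}\ge0\qquad\text{whenever }\kappa_s\mu_0<1.$$
If $\kappa_s\mu_0$ reached $1$ along the path, the left side would first tend to $-\infty$. Hence $\kappa\mu_0<1$, and Proposition 3 holds uniformly on the path.

*Proof of (iv).* Let $P_a=\Pi\mathbf e_a\mathbf e_a^{\sf T}\Pi$. Direct evaluation gives, componentwise in $\phi$,
$$D_{\phi(x^a)}=h_+\Pi+h_0(P_a-\Pi).\tag{28}$$
At $\ell=1$, (24) gives $\mathsf C\Pi=\mu_+\Pi$ and $\mathsf C(P_a-\Pi)=\mu_0(P_a-\Pi)$. Also $\operatorname{tr}\Pi=\operatorname{tr}P_a=0$, $P_a^2=0$, and $\operatorname{tr}P_aP_b=1$ for $a\ne b$.

Consequently, $\mathcal K(\phi(x^a),\phi(x^b))$ equals $I$ for $a=b$, equals $T$ for distinct replicas in one family, and vanishes across families. The form $\mathcal K$ also vanishes between $\phi(x^a)$ and the products $\phi_i(x^1)\phi_j(x^{1'})$, whose arrays $D$ lie in the cross blocks.

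The vectors $\zeta(x^2),\zeta(x^3),\dots$ are therefore asymptotically Gaussian, with mean $T\zeta$, covariance $I-T^2$ and cross-covariance $T-T^2$. The two families are asymptotically independent. The cross-covariance is the covariance of a posterior mean, so $T-T^2\succeq0$. Since $T\succeq T_0\succ0$, it follows that $T\preceq I$. Convergence for every finite number of replicas gives (10). The bounded second moments give convergence of the posterior means.

*Proof of (i).* Put $\hat e=x-\langle x^2\rangle$ and $\{B\}=\mathbf e_{12}^{\sf T}B\mathbf e_{13}$. Realize the noise as a Brownian motion indexed by the SNR. By Itô's formula, $f$ has drift $\|A\hat e\|^2$ and quadratic variation rate $2\|A\hat e\|^2$ (cf. [22]). The analogous statement holds for the side channel. Along (19), $\dot\lambda=-cu^2$, and so
$$\frac d{ds}\mathbb Ef=\mathbb E\mathcal D,\qquad\frac d{ds}\operatorname{Var}f=2\,\mathbb E\mathcal D+2\operatorname{Cov}(f,\mathcal D),\tag{29}$$
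where
$$\mathcal D=\|A\hat e\|^2-cu^2\|\hat e\|^2=Nmu(1-u)+\frac Ns\big\langle\{\Upsilon-su^2\rho\}\big\rangle.$$
Apply (21), and then treat its last term as in Step 1 above. Since $\dot\kappa_s=2csu^3$,
$$\mathbb E\mathcal D=Nmu(1-u)-\tfrac12\dot\kappa_s\,\mathbb E\{M^2\}+O(K\,\mathbb E\varrho^3).\tag{30}$$
The error is $o(1+|\zeta|^2)$. The first term integrates to $K(C-I_p(\gamma))$. At $s=0$, we have $\mathbb Ef=\sum_k\mathsf E[\iota|x_k]$.

We evaluate $\mathbb E\{M^2\}$ by (25). The $\mathcal K$-term makes $M^2$ a multiple of $\Pi$, whose trace is that of the operator $\mathsf{CL}$. Since $\{\Pi\}=1$, it contributes $\operatorname{Tr}(\mathsf{CL})/(\ell-1)$. By the table, the value of this rational function at $\ell=1$ is
$$\frac{\mu_0}{1-\kappa_s\mu_0}-\frac12\sum_\pm\frac{\mu_\pm}{1-\kappa_s\mu_\pm}+\frac{\chi+\omega}{(1-\kappa_s\mu_+)^2}.$$
Its integral against $-\frac12d\kappa_s$ is $\mathcal B$.

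For the other term in (25), the linear form $k^{\sf T}\zeta$ associated with $M$ is $\mathsf LD_{\zeta^{\sf T}\phi(x^1)}$. By (28), it equals $a_+\Pi+a_0(P_1-\Pi)$, where $a_j=h_j^{\sf T}\zeta/(1-\kappa_s\mu_j)$. Since $\{P_1\}=1$, applying $\{\cdot\}$ to its square gives $a_+^2-a_0^2$. The integral of this against $-\frac12d\kappa_s$ is $\frac12\zeta^{\sf T}(T-J)\zeta$. Replacing $\zeta\zeta^{\sf T}$ by $\zeta\zeta^{\sf T}-I$, as in (25), proves (i).

*Proof of (ii).* Repeat the second integration by parts of Lemma 4 with $G=f-\mathbb Ef$. At fixed observations, $\partial G/\partial\bar A_{ik}=\sqrt s\,(r_i^1\bar x_k^1-\langle r_i^4\bar x_k^4\rangle)$. The additional term yields
$$\frac1{su}\mathbb E[G\{\Upsilon-su^2\rho\}]=-\mathbb E[G\{\Upsilon\rho\}]-\mathbb E\big[(\mathbf e_{12}^{\sf T}U)_1(R\mathbf e_{13})_1-(\mathbf e_{12}^{\sf T}U)_4(R\mathbf e_{13})_4\big].$$
The Poincaré inequality gives $\|G\|_2\lesssim\sqrt K$, while (20) and (25) give $\|\Upsilon_{ab}\rho_{ef}\|_2=o(K^{-1/2})$. The right side thus equals $-(1-u)m+o(1)$. Hence $\operatorname{Cov}(f,\mathcal D)=-Nmu(1-u)+o(K)$. By (29) and (30), the variance changes by $o(K)$ along the path. At $s=0$ it is $KV+o(K)$.

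*Proof of (iii).* Let $s=s_\star$. At fixed noise, $\partial f/\partial\bar A_{ik}=\sqrt s\,\langle r_i^2\,\overline{(x^1-x^2)_k}\rangle$. The Gaussian covariance formula gives
$$\operatorname{Cov}(f,f')=2cs\int_0^1\operatorname{Re}\mathbb E\big[U_{2'2}\,(x^1-x^2)^{\sf H}(x^{1'}-x^{2'})\big]\,d\theta.$$
The inner product is $\sqrt KS_\varphi$ for a fixed $\varphi$. By (21), used as in Step 1, the covariance is therefore
$$\int_0^1\frac{2\kappa}\theta\operatorname{Re}\mathbb E\big[M_{2'2}\,\mathbf e_{12}^{\sf T}M\mathbf e_{1'2'}\big]\,d\theta+o(1+|\Gamma|^2).$$
By the cross-block spectrum, the $\mathcal K$-term of this expectation is $\frac12\sum_\pm\theta^2m_\pm/(1-\kappa\theta^2m_\pm)$. It integrates to $V_H$. The other term in (25) involves only the component $\Gamma$ of $\bar\zeta$, because $D_{\phi(x^1)}$ and $D_{\phi(x^{1'})}$ have no cross blocks. It integrates to a function $\mathcal W$ of the stated form. ∎
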